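# LINEAR PRESMOOTHING FOR NONLINEAR TIKHONOV REGULARIZATION IN HILBERT SCALES: SHARP WORST-CASE RATES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hohage and Pricop solve nonlinear statistical inverse problems by first smoothing the data and then applying Tikhonov regularization in a Hilbert scale. We determine what this method achieves in Gaussian white noise if only their abstract assumptions hold, uniformly on a smoothness ball. With a suitable nonlinear smoother it attains the minimax rate. With linear smoothers whose risk is bounded, or grows at most polynomially, the best worst-case rate is logarithmic, however the regularization parameter is chosen. We find the exact logarithmic exponents for both steps. We also find the exact worst-case exponents of the linear smoothing step for polynomial and for holomorphic operators, and we give a boundary value problem in which this step is suboptimal.

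## 1. Introduction

Let $F:D(F)\subset\mathcal X\to\mathcal Y$ be a nonlinear operator between real separable Hilbert spaces. We want to estimate $a_\dagger\in D(F)$ from
$$\mathbf Y=u_\dagger+\sigma\xi,\qquad u_\dagger=F(a_\dagger),\tag{1}$$
where $\xi$ is Gaussian white noise on $\mathcal Y$. The two-step method of Bissantz, Hohage and Munk [2] and Hohage and Pricop [7] first computes an estimator $\widehat u$ of $u_\dagger$. It then sets
$$\widehat a\in\operatorname*{argmin}_{a\in D(F)\cap\mathcal X_s}\left(\|F(a)-\widehat u\|^2+\alpha\|a\|_s^2\right).\tag{2}$$
Here $(\mathcal X_t)$ is a Hilbert scale, and the initial guess has been moved to the origin.

Suppose that $F'$ smooths by $p$ orders, that $\|a_\dagger\|_q\le1$, and that the eigenvalues of the generator of the scale grow like $j^{1/d}$. Under the assumptions recalled in section 2, [7, Theorem 2.1] turns a root mean square error $\delta$ of $\widehat u$ into an error $\mathcal O(\delta^{q/(p+q)})$ of $\widehat a$. For linear $F$, Pinsker's filter has accuracy
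$$\delta_*:=\sigma^{\frac{p+q}{p+q+d/2}},\tag{3}$$
and the two steps together give the minimax rate $\sigma^{q/(p+q+d/2)}$. For nonlinear $F$, it is suggested in [7, Remark 3.1] that (3) needs further assumptions. The general question is left open there, and two examples are treated by elliptic regularity.

The smoothers used in [7], Pinsker's filter and local polynomials with an a-priori bandwidth, are linear in the data. The answer to the question depends on this property. We impose the assumptions of [7] uniformly on the ball $\|a_\dagger\|_q\le1$ and measure errors in the worst case over this ball.

- If the first step may be nonlinear, no further assumption is needed for (3) (Theorem 2.2).
- For linear smoothers, the best accuracy that the assumptions guarantee is exactly $(\log\frac1\sigma)^{-(p+2q)/d}$. If the risk of the smoother is at most a power of $1/\sigma$, the best guaranteed accuracy of $\widehat a$ is exactly
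$$\left(\log\tfrac1\sigma\right)^{-\gamma},\qquad\gamma:=\frac{q(p+3q)}{d(p+q)}.\tag{4}$$
One operator gives the lower bound for all these smoothers and all choices of $\alpha$, including choices that use $a_\dagger$. This is our main result (Theorems 2.3 and 3.3).
- For polynomial operators of degree $k$ on a ball of $\mathcal X$, the best guaranteed accuracy of linear smoothers is (3) with $p$ replaced by $p/k$. For holomorphic operators the exponent is that of (3) with $p$ replaced by $0$ (Theorems 4.1 and 4.2).

Thus the optimality proved in [7] for linear operators does not extend to the general nonlinear framework if the smoother is linear and consistent. The theorems of [7] themselves are not affected.

Linear estimators are well known to be suboptimal on sets that are not quadratically convex [4, 5]. Lemma 3.2 is a version of this principle, and its one-sparse case is used in [6]. Exponentially many disjoint bumps are a familiar source of logarithmic rates in infinite dimensions, for example in operator learning [10]. Widths of holomorphic images were bounded by Cohen and DeVore [3], and with the optimal exponent by Li and Zhang [11]. Positive results for methods with a linear first step can be found in [8, 9].

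A lower bound for $\widehat u$ does not by itself give one for $\widehat a$, since the second step may remove the error of the first. To some extent it always does: (4) is faster than the rate obtained by inserting the accuracy of $\widehat u$ into [7, Theorem 2.1]. Our construction forces the remaining bias to have the same sign as the bias of the penalty, so that no choice of $\alpha$ can cancel it.

Section 2 contains the upper bounds and section 3 the counterexample. Polynomial and holomorphic operators are treated in section 4, and a boundary value problem in section 5.

## 2. General convergence results

Let $(v_j)$ be an orthonormal basis of $\mathcal X$, and let $Lv_j=\ell_jv_j$ with $1\le\ell_1\le\ell_2\le\dots$ and $\ell_j\asymp j^{1/d}$. The space $\mathcal X_t$ has the norm $\|a\|_t=\|L^ta\|_{\mathcal X}$. Norms of vectors without an index are taken in $\mathcal Y$. We fix
$$0<p\le s\le q\le2s+p$$
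and put $K:=\{a:\|a\|_q\le1\}$ and $D_s:=D(F)\cap\mathcal X_s$. Throughout, $\sigma$ is sufficiently small and minimizers are selected measurably. Constants in $\lesssim$ and $\asymp$ may depend on $F$, the scale and the indices, but not on $\sigma$, $n$ or $a_\dagger$.

We call $F$ *admissible* if the assumptions of [7] hold uniformly on $K$, in the following sense.

**Assumptions.**

1. *$D(F)$ is convex and contains $K$, $F$ is Fréchet differentiable on $D(F)$, and $F:D_s\subset\mathcal X_s\to\mathcal Y$ is weakly sequentially closed.*
2. *There are $\lambda,\Lambda>0$ such that $\lambda\|h\|_{-p}\le\|F'(b)h\|\le\Lambda\|h\|_{-p}$ for all $b\in K$ and $h\in\mathcal X$.*
3. *There is $C_L$ such that, for all $a\in D_s$ and $b\in K$,*
$$\|F'(a)-F'(b)\|_{\mathcal Y\leftarrow\mathcal X_{-p}}\le C_L\|a-b\|_0\le\frac{\lambda^2}{2\Lambda}.$$

For $a,a'\in D_s$ and $b\in K$, the mean value inequality gives
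$$\|F(a)-F(a')-F'(b)(a-a')\|\le C_L\max\{\|a-b\|_0,\|a'-b\|_0\}\,\|a-a'\|_{-p}\le\tfrac\lambda2\|a-a'\|_{-p}.\tag{5}$$
Hence
$$\tfrac\lambda2\|a-a'\|_{-p}\le\|F(a)-F(a')\|\le2\Lambda\|a-a'\|_{-p},\tag{6}$$
which includes the injectivity required in [7].

Let $Q_n$ be the orthogonal projection onto $\operatorname{span}\{v_j:j<n\}$. We put
$$r_n:=c_0n^{-q/d},\qquad H_n:=r_n^2n^{-p/d},\qquad z_\theta:=\frac{3r_n}{\sqrt n}\sum_{j=n}^{2n-1}\theta_jv_j\quad(\theta_j=\pm1),\tag{7}$$
with $c_0>0$ so small that $3r_n\ell_{2n}^q\le\frac12$ for all $n$. Then $\|z_\theta\|_0=3r_n$ and $\|z_\theta\|_q\le\frac12$.

The first lemma is the basic inequality of [13, 7], with the noise term left unestimated.

**Lemma 2.1.** *Let $F$ be admissible, $a_\dagger\in K$, $\delta>0$ and $\alpha=\delta^{2(p+s)/(p+q)}$. Put $\rho(h)^2:=\|h\|_{-p}^2+\alpha\|h\|_s^2$ and $c_\lambda:=\frac12\min\{1,\lambda^2/4\}$. Then $h=\widehat a-a_\dagger$ satisfies*
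$$\|h\|_0\le\delta^{-\frac p{p+q}}\rho(h),\qquad c_\lambda\rho(h)^2\le\delta\rho(h)+\langle\widehat u-u_\dagger,F(\widehat a)-u_\dagger\rangle.\tag{8}$$

*Proof.* Interpolation gives $\|h\|_t\le\delta^{-(t+p)/(p+q)}\rho(h)$ for $-p\le t\le s$. The case $t=0$ is the first claim. Comparing the values of the functional (2) at $\widehat a$ and $a_\dagger$ gives
$$\|F(\widehat a)-u_\dagger\|^2+\alpha\|h\|_s^2\le2\langle\widehat u-u_\dagger,F(\widehat a)-u_\dagger\rangle-2\alpha\langle a_\dagger,h\rangle_s.$$
Now use (6) and $\alpha|\langle a_\dagger,h\rangle_s|\le\alpha\|h\|_{2s-q}\le\delta\rho(h)$. □

We first allow nonlinear smoothers. It suffices to fit a projected residual, a device also used in [12].

**Theorem 2.2.** *For every admissible $F$ there is an estimator $\widehat u$ such that, with $\alpha=\delta_*^{2(p+s)/(p+q)}$,*
$$\sup_{a_\dagger\in K}\sqrt{\mathbf E\|\widehat u-u_\dagger\|^2}\lesssim\delta_*,\qquad\sup_{a_\dagger\in K}\sqrt{\mathbf E\|\widehat a-a_\dagger\|_0^2}\lesssim\sigma^{\frac q{p+q+d/2}}.$$
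*Both rates are minimax.*

*Proof.* Let $n=\lceil\sigma^{-d/(p+q+d/2)}\rceil$ and $T=F'(0)$, and let $\Pi$ be the orthogonal projection onto $TQ_n\mathcal X$. Let $\tilde a$ minimize $\|\Pi F(a)-\Pi\mathbf Y\|$ over the compact set $K$. Put $\widehat u=F(\tilde a)$ and $g=\tilde a-a_\dagger$. We have
$$\|(I-\Pi)Tg\|\le\Lambda\|(I-Q_n)g\|_{-p}\le2\Lambda\ell_n^{-p-q}.$$
By minimality and (5),
$$2\sigma\|\Pi\xi\|\ge\|\Pi(\widehat u-u_\dagger)\|\ge\|\Pi Tg\|-\tfrac\lambda2\|g\|_{-p}\ge\tfrac\lambda2\|g\|_{-p}-2\Lambda\ell_n^{-p-q}.$$
Since $\mathbf E\|\Pi\xi\|^2\le n$, the first bound follows from (6). By (6) and (8) with $\delta=\delta_*$ we have $\rho(\widehat a-a_\dagger)\lesssim\delta_*+\|\widehat u-u_\dagger\|$, which gives the second bound.

For optimality, consider the points $z_\theta$ with the same $n$. If $\theta$ and $\theta'$ differ in one sign, then $\|F(z_\theta)-F(z_{\theta'})\|\lesssim\sigma$. By Assouad's lemma [15, Theorem 2.12], every estimator of $\theta$ makes $\gtrsim n$ sign errors in expectation for some $\theta$. Round an arbitrary estimator of $a_\dagger$ to the nearest $z_\theta$, or one of $u_\dagger$ to the nearest $F(z_\theta)$. With (6), this gives the lower bounds $n^{-q/d}$ and $n^{-(p+q)/d}$ up to constants. □

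A *linear smoother* is an estimator $\widehat u=y_0+S\mathbf Y$ with $y_0\in\mathcal Y$ and a Hilbert–Schmidt operator $S$. Both may depend on $F$, $K$ and $\sigma$, but not on the data. In particular, smoothers with data-driven tuning are not included. The risk $\Delta(\widehat u)$ is defined by
$$\Delta(\widehat u)^2:=\sup_{a_\dagger\in K}\mathbf E\|\widehat u-u_\dagger\|^2=\sup_{a\in K}\|y_0+(S-I)F(a)\|^2+\sigma^2\|S\|_{\rm HS}^2,\tag{9}$$
and $\delta_{\rm lin}(\sigma)$ is its infimum over all linear smoothers.

**Theorem 2.3.** *For every admissible $F$ there are a linear smoother and an a-priori choice of $\alpha$ such that*
$$\Delta(\widehat u)\lesssim\left(\log\tfrac1\sigma\right)^{-\frac{p+2q}d},\qquad\sup_{a_\dagger\in K}\sqrt{\mathbf E\|\widehat a-a_\dagger\|_0^2}\lesssim\left(\log\tfrac1\sigma\right)^{-\gamma}.$$

*Proof.* In the norm of $\mathcal X_{-p}$, the set $Q_nK$ is an ellipsoid with semi-axes $\ell_j^{-p-q}$, $j<n$. Let $B_n$ be a maximal $\ell_n^{-p-q}$-separated subset. Comparing volumes and using $n^n\le e^nn!$, we get
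$$|B_n|\le\prod_{j<n}3(\ell_n/\ell_j)^{p+q}\le e^{Cn}.$$
For each $a_\dagger\in K$ there is $b\in B_n$ with
$$\|a_\dagger-b\|_{-p}\lesssim n^{-(p+q)/d},\qquad\|a_\dagger-b\|_0\lesssim r_n.\tag{10}$$
The second bound follows from the first by interpolation with $\|a_\dagger-b\|_q\le2$.

Let $\Pi$ be the orthogonal projection onto the span of all $F(b)$ and $F'(b)v_j$ with $b\in B_n$ and $j<2^n$. Its rank is at most $e^{C_1n}$. Take $n=\lfloor C_1^{-1}\log\frac1\sigma\rfloor$ and $\widehat u=\Pi\mathbf Y$, so that $\sigma^2\mathbf E\|\Pi\xi\|^2\le\sigma$. By (5) and (10),
$$\|(I-\Pi)u_\dagger\|\le\|F(a_\dagger)-F(b)-F'(b)(a_\dagger-b)\|+\Lambda\|(I-Q_{2^n})(a_\dagger-b)\|_{-p}\lesssim H_n.\tag{11}$$
This proves the first claim.

For the second claim, apply Lemma 2.1 with $\delta=r_nH_n\asymp n^{-(p+3q)/d}$, and write $\rho=\rho(h)$. Using (5) with the same $b$, we obtain
$$\|(I-\Pi)(F(\widehat a)-u_\dagger)\|\lesssim(r_n+\|h\|_0)\|h\|_{-p}+2^{-np/d}\|h\|_0\lesssim r_n\rho+\delta^{-\frac p{p+q}}\rho^2.\tag{12}$$
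The inner product in (8) equals
$$\sigma\langle\Pi\xi,F(\widehat a)-u_\dagger\rangle-\langle(I-\Pi)u_\dagger,(I-\Pi)(F(\widehat a)-u_\dagger)\rangle.$$
Therefore (6), (11) and (12) give
$$\rho^2\lesssim(\delta+\sigma\|\Pi\xi\|)\rho+H_n\delta^{-\frac p{p+q}}\rho^2.$$
The last term can be absorbed, because $H_n\delta^{-p/(p+q)}\asymp n^{-2q^2/(d(p+q))}\to0$. Thus $\mathbf E\rho^2\lesssim\delta^2+\sigma\lesssim\delta^2$, and (8) yields $\mathbf E\|h\|_0^2\lesssim\delta^{2q/(p+q)}\asymp n^{-2\gamma}$. □

## 3. Optimality

We now show that neither rate in Theorem 2.3 can be improved. All our examples are small perturbations of affine operators.

**Lemma 3.1.** *Let $\mathcal X$ be a closed subspace of $\mathcal Y$, let $u_0\in\mathcal Y$, and put $D:=\{a:\|a\|_0\le2\}$. Let $N:\mathcal X\to\mathcal Y$ be Fréchet differentiable with $\|N'(0)\|_{\mathcal Y\leftarrow\mathcal X_{-p}}<\infty$ and*
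$$\|N'(a)-N'(b)\|_{\mathcal Y\leftarrow\mathcal X_{-p}}\le C\|a-b\|_0,\qquad a,b\in D.$$
*Then $F=u_0+L^{-p}+\varepsilon N$ with $D(F)=D$ is admissible for all small $\varepsilon>0$.*

*Proof.* For small $\varepsilon$, Assumptions 2 and 3 hold with $\lambda=\frac12$, $\Lambda=2$ and $C_L=\varepsilon C$. Weak closedness holds because $D$ is closed, $F$ is continuous, and $\mathcal X_s$ is compactly embedded in $\mathcal X$. □

**Lemma 3.2.** *Let $a$ be a random element of $K$ with finitely many values. If $\mathbf{Var}\langle F(a),w\rangle\ge\mu\|w\|^2$ for all $w$ in an $m$-dimensional subspace of $\mathcal Y$, then*
$$\delta_{\rm lin}(\sigma)^2\ge\tfrac m2\min\{\mu,\sigma^2\}.\tag{13}$$
*In particular, let $m\ge2$, let $a_1,\dots,a_m\in K$, and let $e_1,\dots,e_m$ be orthonormal. If $\langle F(a_i),e_j\rangle$ equals $H$ for $i=j$ and $0$ otherwise, then*
$$\delta_{\rm lin}(\sigma)^2\ge\tfrac14\min\{H^2,m\sigma^2\}.\tag{14}$$

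*Proof.* By the min-max principle, the covariance operator $\Sigma$ of $F(a)$ has orthonormal eigenvectors $f_1,\dots,f_m$ with eigenvalues at least $\mu$. Put $s_i=\langle Sf_i,f_i\rangle$. Bounding the supremum in (9) below by an average gives
$$\Delta(\widehat u)^2\ge\operatorname{tr}\big((S-I)\Sigma(S-I)^*\big)+\sigma^2\|S\|_{\rm HS}^2\ge\sum_{i=1}^m\big(\mu(1-s_i)^2+\sigma^2s_i^2\big)\ge\frac{m\mu\sigma^2}{\mu+\sigma^2}.$$
This proves (13). For (14), take $a$ uniform on the $a_i$ and use the $(m-1)$-dimensional space $\{\sum w_ie_i:\sum w_i=0\}$, on which $\mu=H^2/m$. □

**Theorem 3.3.** *For every scale and all indices as in section 2, there are a space $\mathcal Y$ and an admissible operator $F$ with the following properties.*

*(a) $\delta_{\rm lin}(\sigma)\gtrsim(\log\frac1\sigma)^{-(p+2q)/d}$.*

*(b) For every $\kappa\ge0$ there are $c,\sigma_0>0$ such that the following holds. Let $\sigma\le\sigma_0$, and let $\widehat u$ be a linear smoother with $\Delta(\widehat u)\le\sigma^{-\kappa}$. Then there is $a_\dagger\in K$ for which, with probability at least $\frac12$,*
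$$\|\widehat a-a_\dagger\|_0\ge c\left(\log\tfrac1\sigma\right)^{-\gamma}$$
*simultaneously for all $\alpha>0$ and all minimizers $\widehat a$ in (2).*

*Proof.* Let $n$ run through the powers of two with $n\ge64$.

*Step 1: centres and signs.* Take a maximal family in $\{\pm1\}^n$ whose distinct members satisfy $|\langle\theta,\theta'\rangle|\le n/2$. By Hoeffding's inequality, each member excludes at most a fraction $2e^{-n/8}$ of the cube. So the family has at least $e^{n/8}/2$ members.

Delete one member if their number is odd. Give half of the members the label $+1$ and the others the label $-1$. Then add each $-\theta$ with the same label as $\theta$. Let $Z_n$ be the set of the corresponding points (7), and let $\chi_z$ be the label of $z$. Then
$$m_n:=|Z_n|\ge e^{n/9},\qquad\sum_{z\in Z_n}\chi_z=0,\qquad\sum_{z\in Z_n}\chi_zz=0.\tag{15}$$

The closed cylinders
$$U_z:=\{a:\|Q_{2n}a-z\|_0\le r_n\},\qquad z\in Z_n,$$
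are pairwise disjoint, also for different $n$. Indeed, distinct points of $Z_n$ have distance at least $3r_n$. If $z'\in Z_{n'}$ with $n'>n$, then $\|Q_{2n}a\|_0\le r_{n'}<r_n$ on $U_{z'}$, whereas $\|Q_{2n}a\|_0\ge2r_n$ on $U_z$. No cylinder contains $0$.

*Step 2: the operator.* Let $\mathcal Y$ be the orthogonal sum of $\mathcal X$ and a Hilbert space with orthonormal basis $\{e_z:z\in\bigcup_nZ_n\}$. Put
$$j_n:=\big\lceil n^{\frac{p+3q}{p+q}}\big\rceil,\qquad w_n:=v_{j_n},\qquad x_n(a):=\langle L^{-p}a,w_n\rangle.$$
Then $j_n\ge n^2\ge2n$ and $\ell_{j_n}^{-p-q}\asymp r_nH_n$. The linear map
$$A_n:\mathcal X\to\mathcal X\times\mathbf R,\qquad A_na:=r_n^{-1}\big(Q_{2n}a,\;n^{p/d}x_n(a)\big),$$
satisfies
$$|A_nh|\lesssim r_n^{-1}\min\{\|h\|_0,\;n^{p/d}\|h\|_{-p}\}.\tag{16}$$

Fix a smooth function $\psi$ that equals $1$ on $(-\infty,\frac14]$ and $0$ on $[1,\infty)$. For $z\in Z_n$ define
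$$G_z(y,\tau):=\psi(\|y\|_0^2+\tau^2)\big[(1+\chi_z\tau)e_z-\chi_zr_nw_n\big],\qquad N_z(a):=H_nG_z\big(A_na-(z/r_n,0)\big).$$
The map $N_z$ is supported in $U_z$. The derivatives of $G_z$ of each fixed order are bounded independently of $z$ and $n$. Since $H_n=r_n^2n^{-p/d}$, (16) gives
$$\|N_z(a)\|\lesssim H_n,\qquad\|N_z'(a)h\|\lesssim r_n\|h\|_{-p},\qquad\|N_z''(a)[h,g]\|\lesssim\|h\|_{-p}\|g\|_0.$$

The supports are disjoint, and $H_n$ and $r_n$ are summable over dyadic $n$. Hence $N:=\sum_n\sum_{z\in Z_n}N_z$ converges uniformly together with its first derivative. The third bound holds for all partial sums with one constant, so $N'$ satisfies the Lipschitz condition of Lemma 3.1. Thus
$$F:=L^{-p}+\varepsilon N$$
is admissible on $D$ for small $\varepsilon\in(0,1]$, and $F(0)=0$.

*Step 3: the exact solutions.* For $z\in Z_n$ put
$$a_z:=z+\chi_zt_nw_n,\qquad t_n:=\varepsilon r_nH_n\ell_{j_n}^p\asymp\varepsilon n^{-\gamma}.$$
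Since $t_n\ell_{j_n}^q\lesssim\varepsilon$, we can fix $\varepsilon$ so small that all $a_z$ lie in $K$.

We have $A_na_z-(z/r_n,0)=(0,\chi_z\varepsilon r_n^2)$ and $r_n\le\frac16$. By (16) there is therefore $c_1\in(0,1)$, independent of $n$ and $z$, such that the cutoff in $N_z$ equals $1$ on the ball $\|a-a_z\|_0<c_1r_n$. This ball lies in $D\cap U_z$, and on it
$$F(a)=L^{-p}a+\varepsilon\big(H_n+\chi_zr_nx_n(a)\big)e_z-\varepsilon\chi_zr_nH_nw_n.\tag{17}$$
Since $x_n(a_z)=\varepsilon\chi_zr_nH_n$, the label cancels in the exact data:
$$F(a_z)=L^{-p}z+\widetilde H_ne_z,\qquad\widetilde H_n:=\varepsilon H_n(1+\varepsilon r_n^2)\in[\varepsilon H_n,1].\tag{18}$$

From now on, $n$ is the least power of two with $n\ge40(1+\kappa)\log\frac1\sigma$. Then $m_n\sigma^2\ge1$, and (a) follows from (14) and (18) with $\kappa=0$.

*Step 4: a linear smoother does not recover the labels.* Let $\widehat u=y_0+S\mathbf Y$ be as in (b). By (9) and $F(0)=0$, we have $\|y_0\|\le\sigma^{-\kappa}$ and $\|S\|_{\rm HS}\le\sigma^{-1-\kappa}$. Write $\mathbf E_z$ for the expectation when $a_\dagger=a_z$, and put
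$$W_z:=\chi_z\langle\widehat u,w_n\rangle+\varepsilon r_n\langle\widehat u,e_z\rangle.$$
By (15) and (18),
$$\frac1{m_n}\sum_{z\in Z_n}\chi_z\mathbf E_z\langle\widehat u,w_n\rangle=\frac{\widetilde H_n}{m_n}\Big\langle S\sum_{z\in Z_n}\chi_ze_z,w_n\Big\rangle\le\frac{\|S\|_{\rm HS}}{\sqrt{m_n}}.$$
Since $\|F(a_z)\|\le2$, the Cauchy–Schwarz inequality gives
$$\frac1{m_n}\sum_{z\in Z_n}\mathbf E_z\langle\widehat u,e_z\rangle\le\frac1{m_n}\sum_{z\in Z_n}\big(|\langle y_0,e_z\rangle|+2\|S^*e_z\|\big)\le\frac{\|y_0\|+2\|S\|_{\rm HS}}{\sqrt{m_n}}.$$
Hence, for small $\sigma$, some $z\in Z_n$ satisfies
$$\mathbf E_zW_z\le4\sigma^{-1-\kappa}m_n^{-1/2}\le4e^{n/40-n/18}\le\tfrac12\varepsilon r_nH_n.\tag{19}$$
Take $a_\dagger=a_z$. Since $W_z$ is Gaussian, the event
$$W_z\le\tfrac12\varepsilon r_nH_n\tag{20}$$
has probability at least $\frac12$. It does not involve $\alpha$.

*Step 5: the two biases have the same sign.* Assume (20), and let $\widehat a$ be a minimizer for any $\alpha>0$. If $\|\widehat a-a_z\|_0\ge c_1r_n$, the claim holds because $\gamma>q/d$.

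Otherwise (17) is valid near $\widehat a$. Vary $a$ from $\widehat a$ in the direction $w_n$, and use the coordinate $\eta=x_n(a)-x_n(a_z)$. Up to an additive constant, the functional in (2) equals
$$\big(\eta-\langle\widehat u,w_n\rangle\big)^2+\big(\widetilde H_n+\varepsilon\chi_zr_n\eta-\langle\widehat u,e_z\rangle\big)^2+\omega\big(\eta+\varepsilon\chi_zr_nH_n\big)^2,$$
where $\omega=\alpha\ell_{j_n}^{2(s+p)}$. Its derivative vanishes at the value $\widehat\eta$ belonging to $\widehat a$. Therefore
$$-\chi_z\widehat\eta\,(1+\varepsilon^2r_n^2+\omega)=\varepsilon r_n\widetilde H_n+\omega\varepsilon r_nH_n-W_z\ge\big(\tfrac12+\omega\big)\varepsilon r_nH_n.$$
For every $\omega>0$ this implies $|\widehat\eta|\ge\varepsilon r_nH_n/4$. Consequently
$$\|\widehat a-a_z\|_0\ge\ell_{j_n}^p|\widehat\eta|\ge t_n/4\gtrsim n^{-\gamma}.$$
Since $n\asymp\log\frac1\sigma$, this proves (b). □

**Remark 3.4.** *Infinite differentiability does not restore a polynomial rate. For $z\in Z_n$, replace $\varepsilon$ by $\varepsilon e^{-\sqrt n}$ in the definitions of $F$ and $a_z$. The $k$-th derivative of the $n$-th layer is then $\mathcal O(e^{-\sqrt n}H_nr_n^{-k})$, so $F$ is $C^\infty$ and each derivative is bounded. The last inequality in (19) remains true, and the rest of the proof is unchanged. Both lower bounds become $\exp(-C\sqrt{\log(1/\sigma)})$.*

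Some restriction on $\Delta(\widehat u)$ is needed in (b). A projection of very large rank hardly smooths at all, and (2) then behaves like penalized least squares applied to the raw data. The following version of the usual analysis of that estimator (cf. [14]) makes this precise.

**Proposition 3.5.** *Let $F$ be admissible and $s+p>d/2$. Let $\Pi$ be an orthogonal projection of finite rank with $\|(I-\Pi)u\|\le\delta_*$ for all $u\in F(K)$. Then $\widehat u=\Pi\mathbf Y$ and $\alpha=\delta_*^{2(p+s)/(p+q)}$ give the minimax rate for $\widehat a$.*

*Proof.* Put
$$M:=\sup_{a\in D_s}\Big(\sigma\langle\Pi\xi,F(a)-u_\dagger\rangle-\tfrac{c_\lambda}2\rho(a-a_\dagger)^2\Big)\ge0.$$
By (6) and (8), $\rho(\widehat a-a_\dagger)^2\lesssim\delta_*^2+M$. By (6), the increments of $\langle\Pi\xi,F(a)-u_\dagger\rangle$ have at most the variance of those of $2\Lambda\sum_jg_j\ell_j^{-p}\langle a-a_\dagger,v_j\rangle$, where the $g_j$ are independent standard normal variables.

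Of two Gaussian vectors with equal means, the one with larger increment variances has the larger expected maximum (Sudakov–Fernique, [1, Theorem 2.2.3]). Apply this to finite subsets of a countable dense subset of $D_s$, and then maximize over each coordinate separately. This gives
$$\mathbf EM\le\frac{2\Lambda^2\sigma^2}{c_\lambda}\sum_j\frac1{1+\alpha\ell_j^{2(s+p)}}\lesssim\sigma^2\alpha^{-\frac d{2(s+p)}}=\delta_*^2.$$
The first inequality in (8) completes the proof. □

Such projections exist because $F(K)$ is compact. For the operator of Theorem 3.3, their risk must grow faster than every power of $1/\sigma$.

## 4. Polynomial and holomorphic operators

Let $d_m(F(K))$ be the Kolmogorov width, that is, the infimum of $\sup_{a\in K}\operatorname{dist}(F(a),V)$ over all subspaces $V$ of dimension at most $m$. Taking orthogonal projections in (9) gives
$$\delta_{\rm lin}(\sigma)^2\le d_m(F(K))^2+m\sigma^2.\tag{21}$$

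**Theorem 4.1.** *Let $F$ be a continuous polynomial of degree at most $k$ on $\mathcal X$ that is admissible on the ball $D$ of Lemma 3.1. Then*
$$\delta_{\rm lin}(\sigma)\lesssim\sigma^{\frac{q+p/k}{q+p/k+d/2}}.$$
*For every $k\ge2$ there is such an operator for which the reverse inequality also holds.*

*Proof.* Put $\beta=(q+p/k)/d$. For the upper bound it suffices, by (21), to show that $d_m(F(K))\lesssim m^{-\beta}$.

Write $F(a)=\sum_{i\le k}T_i[a,\dots,a]$ with bounded symmetric $i$-linear maps $T_i$. By Assumptions 2 and 3 and density, $\|F'(a)h\|\le2\Lambda\|h\|_{-p}$ on $D$. Extracting the coefficients of the polynomial $t\mapsto F'(ta)h$ and polarizing, we get
$$\|T_i[h_1,\dots,h_i]\|\lesssim\|h_1\|_{-p}\prod_{l>1}\|h_l\|_0.\tag{22}$$
It suffices to treat $T_k$, since the same argument gives larger exponents for lower degrees.

Let $P_\nu=Q_{2^{\nu+1}}-Q_{2^\nu}$ for $\nu\ge0$. For $\boldsymbol\nu\in\mathbf N_0^k$ put $|\boldsymbol\nu|=\sum_l\nu_l$ and $w=k\max_l\nu_l-|\boldsymbol\nu|\ge0$. Let $\vartheta=p/(2kd\beta)$. We use (22) with the highest block in the first position. For $a\in K$ this gives
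$$\|T_k[P_{\nu_1}a,\dots,P_{\nu_k}a]\|\lesssim2^{-(q|\boldsymbol\nu|+p\max_l\nu_l)/d}=2^{-\beta|\boldsymbol\nu|-2\beta\vartheta w}.$$
This term lies in a space of dimension at most $2^{|\boldsymbol\nu|}$ that does not depend on $a$. At most $(w+1)^k$ multi-indices share the same values of $|\boldsymbol\nu|$ and $w$.

Keep the terms with $|\boldsymbol\nu|+\vartheta w\le J$. They lie in a space of dimension
$$\lesssim\sum_{w\ge0}(w+1)^k2^{J-\vartheta w}\lesssim2^J.$$
The sum of the other terms has norm
$$\lesssim\sum_{w\ge0}(w+1)^k2^{-2\beta\vartheta w}2^{-\beta(J-\vartheta w)}\lesssim2^{-\beta J}.$$
This proves the upper bound.

For the lower bound, let $\mathcal Y=\mathcal X\oplus\mathcal X^{\otimes k}$ with the Hilbert tensor product, and put
$$R_k(a):=\sum_{\nu\ge0}2^{-\nu p/d}(P_\nu a)^{\otimes k}.$$
The associated $k$-linear map has squared norm $\sum_\nu2^{-2\nu p/d}\prod_l\|P_\nu h_l\|_0^2$ at $(h_1,\dots,h_k)$. It therefore satisfies (22) with the weak norm in any one argument and with a constant independent of $k$. Thus $R_k'(0)=0$ and
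$$\|R_k''(a)[h,g]\|\le Ck^22^k\|h\|_{-p}\|g\|_0,\qquad a\in D.\tag{23}$$
By Lemma 3.1, $F=L^{-p}+\varepsilon R_k$ is admissible for small $\varepsilon$.

Let $a=z_\theta$ with $n=2^\nu\ge k$ and independent uniform signs. Consider the coordinates of $F(a)$ along $v_{i_1}\otimes\dots\otimes v_{i_k}$ with $n\le i_1<\dots<i_k<2n$. There are $\binom nk$ of them, they are uncorrelated, and their common variance is
$$\mu=\varepsilon^2n^{-2p/d}(9r_n^2/n)^k\asymp n^{-k(2\beta+1)}.$$
Choose $n$ so that $\mu\asymp\sigma^2$. Then (13) gives $\delta_{\rm lin}(\sigma)^2\gtrsim n^k\sigma^2\asymp\sigma^{4\beta/(2\beta+1)}$. □

We call $F$ *holomorphic* if $F|_K$ extends to a bounded holomorphic map from a neighbourhood of $K$ in the complexification of $\mathcal X$ into the complexification of $\mathcal Y$.

We use the following theorem of Li and Zhang [11]. Let a compact subset of a complex Banach space have widths $\mathcal O(m^{-b})$ with $b>0$. Then its image under a bounded holomorphic map, from a neighbourhood of the set into another complex Banach space, has widths $\mathcal O(m^{-b'})$ for every $b'<b$.

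**Theorem 4.2.** *(a) If $F$ is admissible and holomorphic, then $\delta_{\rm lin}(\sigma)\lesssim\sigma^{t/(t+d/2)}$ for every $t\in(0,q)$. There is such an operator with*
$$\delta_{\rm lin}(\sigma)=\sigma^{\frac q{q+d/2}+o(1)}.$$

*(b) If $F$ is admissible and holomorphic and $\min\{q,s+p\}>d/2$, there are linear smoothers with $\Delta(\widehat u)\to0$ for which $\widehat a$ attains the minimax rate with an a-priori choice of $\alpha$.*

*Proof.* The widths of $K$ in $\mathcal X$ are $\mathcal O(m^{-q/d})$. Passing to real and imaginary parts at most doubles dimensions, so the cited theorem gives
$$d_m(F(K))\lesssim m^{-t/d},\qquad 0<t<q.\tag{24}$$
With (21), this is the upper bound in (a).

For the example, take $F=L^{-p}+\varepsilon\sum_{k\ge2}R_k/k!$ with values in $\bigoplus_{k\ge1}\mathcal X^{\otimes k}$. It is holomorphic because $\|R_k(a)\|\le\|a\|_0^k$ also for complex $a$. It is admissible by (23) and Lemma 3.1. The lower bound in the proof of Theorem 4.1 applies to each component, with a constant depending on $k$. Since $k$ is arbitrary, (a) follows.

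For (b), fix $t\in(d/2,q)$. By (24), the projection in Proposition 3.5 can be chosen with rank $m\lesssim\delta_*^{-d/t}\le\sigma^{-d/t}$. Then $\Delta(\widehat u)^2\le\delta_*^2+m\sigma^2\to0$. □

So holomorphy does not guarantee the accuracy (3) for linear smoothers. Under the conditions of (b), it does restore the optimal rate of $\widehat a$.

## 5. Reconstruction of a source term

The operators above were constructed for the purpose. We finally show that linear smoothers can miss (3) for an ordinary boundary value problem. This example concerns the first step only. Its mechanism, a singularity at an unknown location, is classical in nonparametric regression (cf. [4]).

Let $\Phi(w)=w+\varepsilon w_+^2$, where $w_+=\max\{w,0\}$. Consider the identification of the source $a$ in
$$-\big((1+4\varepsilon u_+)^{-1/2}u'\big)'=a\ \text{ in }(0,\pi),\qquad u(0)=\Phi(-\tfrac\pi2),\quad u(\pi)=\Phi(\tfrac\pi2).\tag{25}$$
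Take $\mathcal X=\mathcal Y=L^2(0,\pi)$ and $v_j(x)=\sqrt{2/\pi}\sin jx$ with $\ell_j=j$. Then $d=1$, and we take $p=2$. The substitution $u=\Phi(w)$ turns the differential equation into $-w''=a$. Hence the solution operator is
$$F(a)=\Phi(u_0+L^{-2}a),\qquad u_0(x)=x-\tfrac\pi2.$$

**Theorem 5.1.** *Let $2\le s\le q\le2s+2$. For small $\varepsilon>0$, the solution operator of (25) is admissible on $D$, and $\delta_{\rm lin}(\sigma)\asymp\sigma^{5/6}$. The minimax rate for $u_\dagger$ is the faster rate $\sigma^{(q+2)/(q+5/2)}$.*

*Proof.* The map $N(a)=(u_0+L^{-2}a)_+^2$ has the derivative $N'(a)h=2(u_0+L^{-2}a)_+L^{-2}h$. Since $L^{-2}$ is bounded from $\mathcal X$ to $L^\infty(0,\pi)$, Lemma 3.1 applies. The minimax rate is then given by Theorem 2.2, and its exponent is at least $8/9$.

For $a\in K$, the function $w=u_0+L^{-2}a$ is bounded in $H^4$ and satisfies
$$w'\ge1-\Big(\tfrac2\pi\sum_jj^{-6}\Big)^{1/2}>0.$$
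So $w$ has exactly one zero. The function $F(a)$ is bounded in $W^{2,\infty}(0,\pi)$, and in $W^{3,\infty}$ on each side of this zero, uniformly in $a$. Piecewise quadratics on $m$ equal cells approximate it with uniform error $\mathcal O(m^{-2})$ on one cell and $\mathcal O(m^{-3})$ on the others. Thus $d_{3m}(F(K))\lesssim m^{-5/2}$, and (21) gives the upper bound.

For the lower bound, write $y=x-\pi/2$ and choose $\varphi\in C_c^\infty(0,\pi)$ with $\varphi=1$ for $|y|\le1$. There is $t_0\in(0,1]$ such that $t\varphi''\in K$ for $|t|\le t_0$. Moreover,
$$F(t\varphi'')(x)=y-t+\varepsilon(y-t)_+^2\qquad\text{for }|y|\le1.$$
Divide $|y|\le t_0$ into $m$ equal intervals with midpoints $y_i$, and put $a_i=y_i\varphi''$. Let $e_i$ be the normalized cubic Legendre polynomial of the $i$-th interval, extended by zero.

For $j\ne i$, the function $F(a_i)$ is a polynomial of degree at most two on the $j$-th interval, so $\langle F(a_i),e_j\rangle=0$. Since $\int_0^1y^2(5y^3-3y)\,dy\ne0$, scaling gives $\langle F(a_i),e_i\rangle=cm^{-5/2}$ with a fixed $c\ne0$. Now apply (14) with $m\asymp\sigma^{-1/3}$. □
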